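\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm, mathtools, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcoth}{arcoth}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Sharp Constant for Extending $C^{1,1}$ Functions\\ from a Convex Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $C^{1,1}$ regression method of \citet{ghmnx} models the unknown function on the unit ball, but it constrains the fit with Le Gruyer's formula, which describes functions on all of $\R^d$. We determine exactly how much these two notions of smoothness differ. Let $\kappa = 1.19967\ldots$ be the positive root of $\kappa\tanh\kappa = 1$. Every function with a $1$-Lipschitz gradient on an open convex set extends to a function with a $\kappa$-Lipschitz gradient on $\R^d$. For $d \geq 2$ this constant is optimal for \emph{every} convex domain other than $\R^d$, and every domain with nonconvex closure requires a strictly larger constant. More generally, we find all two-sided Hessian bounds that can be guaranteed for an extension from a convex domain.

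We also show that Le Gruyer's formula has no counterpart on the ball: there the minimal seminorm of a $1$-field is not determined by subsets of any bounded size, and it is not semialgebraic even for two points. Finally, the regression program with a fixed radius is consistent over a seminorm ball if and only if its radius is at least $\kappa$ times the radius of that ball.
\end{abstract}

\section{Introduction}

Least squares over a smoothness class becomes a finite problem once we know which data can be interpolated within the class. For functions on $\R^d$ with a Lipschitz gradient, this is known exactly. By results of \citet{wells} and \citet{legruyer}, prescribed values and gradients can be interpolated with $\Lip(\nabla F) \leq M$ precisely when each pair of points satisfies an explicit quadratic inequality. \citet*{hhm} turned this into an interpolation algorithm, and \citet*{ghmnx} used it for regression from noisy samples.

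In the latter paper the regression function is defined on the unit ball $B^d$, and its smoothness is measured there. The pairwise inequalities, on the other hand, measure the smoothness of the best extension to $\R^d$. The two seminorms are used interchangeably in Sections 2.3 and 3 of that paper, which is harmless for consistency when $M$ tends to infinity. It does, however, raise a question. \emph{By what factor can the two seminorms differ, and is there an exact interpolation formula for the ball itself?} For Lipschitz functions the factor is $1$ and the usual pairwise condition is exact on every domain \citep{mcshane}.

For $C^{1,1}$ functions, the finiteness of the factor goes back to the work of \citet{whitney}. The closest earlier results are in two papers. \citet{lgp} compare Le Gruyer's functional with the Lipschitz constant of the gradient on an open set. They show that the two can differ, and that their ratio is at most $2$ on a convex set. \citet{drori} constructs a convex function with a $1$-Lipschitz gradient on a half-plane that has no extension to the plane with the same two properties. He also obtains necessary conditions for interpolation by chaining the whole-space inequality along a segment. To our knowledge, the optimal factor has not been determined for any proper convex domain in dimension $d \geq 2$.

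We show that it does not depend on the domain or on the dimension. It equals the positive solution of
\begin{equation}\label{eq:kappa}
\kappa \tanh \kappa = 1, \qquad \kappa = 1.19967\ldots,
\end{equation}
a number familiar from the critical catenoid. The connection is that the gradient of an extremal function traces a catenary along the boundary.

The paper is organized as follows. Sections \ref{sec:problem} and \ref{sec:whole} fix notation and recall the whole-space theorem. In Sections \ref{sec:segment} and \ref{sec:construction} we prove an inequality along segments and construct functions that attain it. Section \ref{sec:convex} solves the extension problem for convex domains (Theorem \ref{thm:main}), and Section \ref{sec:nonconvex} shows that nonconvex domains are strictly worse (Theorem \ref{thm:nonconvex}). Section \ref{sec:ball} rules out an exact finite formula on the ball (Theorems \ref{thm:finite} and \ref{thm:semialg}) and returns to regression. We end with some open questions.

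\subsection{The Extension Problem on a Domain}\label{sec:problem}

Throughout, $d \geq 2$, a \emph{domain} is a nonempty open subset of $\R^d$, and $|\cdot|$ is the Euclidean norm. For a domain $\Omega$ and real numbers $\mu < L$, let $\mF_{\mu,L}(\Omega)$ be the class of functions $f:\Omega\to\R$ with a locally Lipschitz gradient such that
$$
\mu I \preceq \nabla^2 f \preceq L I \quad \text{almost everywhere}.
$$
Let $\|f\|_\Omega$ be the essential supremum over $\Omega$ of the operator norm of $\nabla^2 f$. If $\Omega$ is convex, this is the $\dot C^{1,1}(\Omega)$ seminorm $\Lip(\nabla f)$, and we extend $f$ and $\nabla f$ to $\overline\Omega$ by continuity. The \emph{extension constant} of $\Omega$ is
$$
\ext(\Omega) := \sup_{\|f\|_\Omega \leq 1} \inf\set{\|F\|_{\R^d} \mid F = f \text{ on } \Omega} \in [1,\infty].
$$

The jet of $f$ at $a$ is the affine function $J_af(z) := f(a) + \nabla f(a)\cdot(z-a)$. A \emph{$1$-field} $P$ on a set $E$ assigns an affine function $P_a$ to each $a \in E$. For convex $\Omega$ and finite $E \subset \overline\Omega$, we write
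$$
\|P\|_{E,\Omega} := \inf\set{\|f\|_\Omega \mid J_a f = P_a \text{ for all } a \in E}.
$$
All of these notions are invariant under rigid motions and under the rescaling $f \mapsto \rho^{-2}f(\rho\,\cdot)$.

\subsection{Interpolation on the Whole Space}\label{sec:whole}

The following is the only extension theorem that we use.

\begin{thm}[\citealp{wells}; \citealp{legruyer}]\label{thm:wlg}
Let $P$ be a $1$-field on a nonempty set $E \subset \R^d$, and let $p + q > 0$. There exists $F \in \mF_{-p,q}(\R^d)$ with $J_aF = P_a$ for all $a \in E$ if and only if
\begin{equation}\label{eq:wlg}
P_a(z) - P_b(z) \leq \frac p2|z-a|^2 + \frac q2|z-b|^2 \quad \text{for all } a,b \in E,\; z \in \R^d.
\end{equation}
\end{thm}

\noindent The cited papers treat $p = q$; see also \citet*{alm} for a short proof. The general case follows by subtracting $(q-p)|x|^2/4$. In particular, the least value of $\|F\|_{\R^d}$ is Le Gruyer's functional
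$$
\Gamma^1(P;E) := \sup_{a \neq b \in E}\; \sup_{z \in \R^d} \frac{2\,(P_a(z) - P_b(z))}{|z-a|^2 + |z-b|^2}.
$$
The necessity of \eqref{eq:wlg} comes from comparing both jets with $F(z)$. If $F$ is defined only on $\Omega$, then $z$ may lie outside $\Omega$, and this comparison is unavailable.

\section{\boldmath{$\dot C^{1,1}(\Omega)$} Extension}

We first find the sharp substitute for \eqref{eq:wlg} on a convex domain. Comparing it with \eqref{eq:wlg} will then reduce the extension problem to calculus in one variable.

\subsection{An Inequality Along Segments}\label{sec:segment}

Like \citet{drori}, we use only the segment that joins the two points.

\begin{lem}\label{lem:segment}
Let $\Omega$ be a convex domain and let $\|f\|_\Omega \leq 1$. For all $a,b \in \Omega$ and $z \in \R^d$,
\begin{equation}\label{eq:segment}
J_af(z) - J_bf(z) \leq \int_{[a,b]} |x - z|\, ds(x),
\end{equation}
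where $ds$ denotes arc length.
\end{lem}

\begin{proof}
Let $\gamma$ run from $a$ to $b$ along the segment at unit speed, and put $v(t) := \nabla f(\gamma(t))$. Then $v$ is $1$-Lipschitz, and for almost every $t$,
$$
-\frac{d}{dt}J_{\gamma(t)}f(z) = v'(t)\cdot(\gamma(t) - z) \leq |\gamma(t) - z|.
$$
Integrating gives the result.
\end{proof}

Equality requires that $v'(t)$ be the unit vector pointing from $z$ to $\gamma(t)$. For $\gamma(t) = (t,0)$ and $z = (0,-h)$, the substitution $t = h\sinh u$ gives $v = (h\cosh u,\, hu)$ up to an additive constant, which is a catenary. The difficulty is to realize these gradients by a function whose Hessian has norm at most $1$ away from the segment as well.

\subsection{Construction of the Extremal Functions}\label{sec:construction}

We work in the plane and superpose ridge functions whose creases fan out from the boundary. Functions ruled by straight lines in this way are familiar from the theory of optimal grillages; see \citet{bb}. We allow a slightly curved boundary because Section \ref{sec:nonconvex} needs one. Everywhere else, the function $\eta$ below is zero.

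Let $c:[t_0,t_1]\to\R$ and $\eta:\R\to\R$ be continuous and piecewise $C^1$. Assume that $c$ is nondecreasing, that $\eta$ vanishes outside $(t_0,t_1)$, and that $\Lip(\eta)\max|c| < 1$. Set
$$
\gamma(t) := (t,\eta(t)), \qquad U := \set{x \in \R^2 \mid x_2 > \eta(x_1)}, \qquad
\Pi_c := \frac{1}{1+c^2}\begin{pmatrix} 1 & -c\\ -c & c^2\end{pmatrix},
$$
so that $\Pi_c$ is the orthogonal projection onto the span of $(1,-c)$. Define
$$
\ell_t(x) := (x - \gamma(t))\cdot \Pi_{c(t)}\gamma'(t), \qquad
\phi_c(x) := \int_{t_0}^{t_1} \max\set{\ell_t(x),0}\, dt.
$$

\begin{lem}\label{lem:fan}
The function $\phi_c$ belongs to $\mF_{0,1}(U)$. There is a continuous map $T:\overline U\to[t_0,t_1]$ such that
\begin{equation}\label{eq:jet}
J_x\phi_c = \int_{t_0}^{T(x)} \ell_t\, dt \quad \text{for all } x \in \overline U.
\end{equation}
If $t \in [t_0,t_1]$ and $x \in \overline U$ lies on the ray $\set{\gamma(t) + s\,(c(t),1) \mid s \geq 0}$, then $T(x) = t$. Moreover, $T(x_1,0) = t_0$ for $x_1 \leq t_0$, and $T(x_1,0) = t_1$ for $x_1 \geq t_1$.
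\end{lem}

\begin{proof}
Write $\ell_t = w(t)G_t$, where
$$
w := \frac{1 - c\eta'}{1+c^2} > 0, \qquad G_t(x) := x_1 - t - c(t)\,(x_2 - \eta(t)).
$$
Suppose that $x \in \overline U$ and $G_t(x) = 0$, and put $s := x_2 - \eta(t)$. Then $x_1 - t = c(t)s$, so
$$
s \geq \eta(x_1) - \eta(t) \geq -\Lip(\eta)\,|c(t)|\,|s|.
$$
This forces $s \geq 0$. Hence the one-sided derivatives in $t$ at such a zero satisfy
\begin{equation}\label{eq:cross}
-\partial_tG_t(x) = 1 - c\eta' + c's \geq 1 - c\eta' > 0.
\end{equation}
Thus $t\mapsto G_t(x)$ can cross zero only downward, and so it has at most one zero. There is therefore a unique $T(x) \in [t_0,t_1]$ such that $G_t(x) > 0$ for $t < T(x)$ and $G_t(x) < 0$ for $t > T(x)$. This description shows that $T$ is continuous, and \eqref{eq:cross} then shows that it is locally Lipschitz. The stated values of $T$ hold because $G_t$ vanishes on the ray, and because $G_{t_j}(x_1,0) = x_1 - t_j$ for $j = 0,1$.

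Differentiation under the integral sign gives \eqref{eq:jet}. In particular, the gradient
$$
\nabla\phi_c(x) = \int_{t_0}^{T(x)} w(t)\,(1,-c(t))\,dt
$$
is locally Lipschitz. Away from finitely many lines, either $T$ is locally constant and $\nabla^2\phi_c = 0$, or implicit differentiation gives $\nabla T = (1,-c)/(1 - c\eta' + c's)$. In the second case,
$$
\nabla^2\phi_c = \frac{1 - c\eta'}{1 - c\eta' + c's}\;\Pi_c,
$$
evaluated at $t = T(x)$. The scalar factor lies in $(0,1]$ by \eqref{eq:cross}.
\end{proof}

The extremal function is the difference of two such fans, which leave the boundary at right angles to each other. Fix $h > 0$ and put
\begin{equation}\label{eq:extremal}
r(t) := \sqrt{t^2 + h^2}, \qquad c_\pm(t) := \frac{t \pm r(t)}{h}, \qquad f := \phi_{c_-} - \phi_{c_+}.
\end{equation}
Both $c_+$ and $c_-$ are increasing, and $c_- < 0 < c_+$. We assume that $\Lip(\eta)\max|c_\pm| < 1$.

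\begin{lem}\label{lem:catenary}
Let $a = (t_0,0)$, $b = (t_1,0)$ and $z = (0,-h)$. The function $f$ in \eqref{eq:extremal} has a bounded gradient, satisfies $\|f\|_U \leq 1$, and obeys
\begin{equation}\label{eq:gain}
J_af(z) - J_bf(z) = \int_{t_0}^{t_1}\left(r + \frac{\eta\,(h - t\eta')}{r}\right)dt.
\end{equation}
In particular, equality holds in \eqref{eq:segment} when $\eta = 0$. Furthermore,
\begin{equation}\label{eq:nu}
0 \leq \partial_2 f \leq 2\nu \quad \text{on } \overline U, \qquad \text{where } \nu := \frac12\int_{t_0}^{t_1}\frac{h - t\eta'}{r}\,dt.
\end{equation}
The jet of $f$ is constant on each of the half-lines $(-\infty,t_0]\times\set{0}$ and $[t_1,\infty)\times\set{0}$, where $\partial_2f$ equals $0$ and $2\nu$, respectively.
\end{lem}

\begin{proof}
The difference of two members of $\mF_{0,1}(U)$ lies in $\mF_{-1,1}(U)$, and the gradient is bounded by \eqref{eq:jet}. Since $c_+c_- = -1$, we have $\Pi_{c_-} = I - \Pi_{c_+}$, and so
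\begin{equation}\label{eq:reflection}
\Pi_{c_-} - \Pi_{c_+} = I - 2\Pi_{c_+} = \frac1r\begin{pmatrix} t & h\\ h & -t\end{pmatrix}.
\end{equation}
It follows from \eqref{eq:jet} that $J_af = 0$ and
$$
J_bf(x) = \int_{t_0}^{t_1}(x - \gamma(t))\cdot\frac{(t + h\eta',\; h - t\eta')}{r}\,dt.
$$
Evaluating at $x = z$ gives \eqref{eq:gain}, and the coefficient of $x_2$ is $2\nu$. Finally, let $w_\pm$ and $T_\pm$ be the weights and maps associated with $c_\pm$. Then
$$
\partial_2f(x) = \int_{t_0}^{T_-(x)} w_-|c_-|\,dt + \int_{t_0}^{T_+(x)} w_+c_+\,dt.
$$
Both integrands are positive, so this lies between its values at $a$ and at $b$. The claim about the half-lines follows from the last assertion of Lemma \ref{lem:fan}.
\end{proof}

\subsection{Convex Domains}\label{sec:convex}

We regard a function of $(x_1,x_2)$ as a function on $\R^d$ that ignores the other coordinates, and we write $\HH := \set{x \in \R^d \mid x_2 > 0}$.

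Every convex domain $\Omega \neq \R^d$ can be magnified to $\HH$. Indeed, take an interior point, and move one of its nearest boundary points to the origin. Then $\Omega$ contains a ball whose boundary passes through the origin. After a rotation, $\Omega \subset \HH$ and this ball is tangent to $\partial\HH$. In these coordinates,
\begin{equation}\label{eq:blowup}
\rho\,\Omega \text{ increases to } \HH \text{ as } \rho\to\infty.
\end{equation}
We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\Omega \neq \R^d$ be a convex domain, and let $\mu < L$ and $\mu' < L'$. Every function in $\mF_{\mu,L}(\Omega)$ has an extension in $\mF_{\mu',L'}(\R^d)$ if and only if $\mu' < \mu$, $L < L'$, and
\begin{equation}\label{eq:crossratio}
\log\frac{(L' - \mu)(L - \mu')}{(L' - L)(\mu - \mu')} \leq 4\,\frac{L' - \mu'}{L - \mu}.
\end{equation}
In particular, $\ext(\Omega) = \kappa$.
\end{thm}

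\begin{proof}
Both conditions are preserved when we multiply all functions by a positive constant or add a multiple of $|x|^2$ to them. We may thus take $(\mu,L) = (-1,1)$ and write $(\mu',L') = (-p,q)$. The stated condition becomes
\begin{equation}\label{eq:pq}
p > 1, \qquad q > 1, \qquad \arcoth p + \arcoth q \leq p + q.
\end{equation}

Any three noncollinear points can be written, in suitable coordinates on their plane, as
$$
a = (-h\sinh v,\, 0), \qquad b = (h\sinh u,\, 0), \qquad z = (0,-h),
$$
with $h > 0$ and $u + v > 0$. Then $|z - a| = h\cosh v$ and $|z - b| = h\cosh u$, and integration gives
\begin{equation}\label{eq:defect}
\int_{[a,b]}|x - z|\,ds - \frac p2|z-a|^2 - \frac q2|z-b|^2 = \frac{h^2}{2}\big(\psi_p(v) + \psi_q(u)\big),
\end{equation}
where
$$
\psi_q(u) := u + \sinh u\cosh u - q\cosh^2u, \qquad \psi_q'(u) = 2\,(1 - q\tanh u)\cosh^2 u.
$$
If $q \leq 1$, then $\psi_q(u) \geq u - e^{-u}\cosh u$, which tends to infinity with $u$. If $q > 1$, then $\psi_q$ attains its maximum at $u = \arcoth q > 0$. At that point $\cosh^2u = q^2/(q^2-1)$, so
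\begin{equation}\label{eq:maxpsi}
\max\psi_q = \arcoth q - q.
\end{equation}
Consequently, \eqref{eq:defect} is nonpositive for all noncollinear triples if and only if \eqref{eq:pq} holds.

Suppose that \eqref{eq:pq} holds. By continuity, the left side of \eqref{eq:defect} is nonpositive for collinear triples too. Lemma \ref{lem:segment} then shows that the jets of any $f \in \mF_{-1,1}(\Omega)$ satisfy \eqref{eq:wlg} with $E = \Omega$. Theorem \ref{thm:wlg} supplies the extension.

Suppose that \eqref{eq:pq} fails, and choose $a,b,z$ as above so that \eqref{eq:defect} is positive. Lemma \ref{lem:catenary} with $\eta = 0$ gives $f \in \mF_{-1,1}(\HH)$ whose jets at $a$ and $b$ violate \eqref{eq:wlg}. The violation persists at nearby points $a',b' \in \HH$. By \eqref{eq:blowup}, these points lie in $\rho\,\Omega$ for all large $\rho$. For such $\rho$, the function $\rho^{-2}f(\rho\,\cdot)$ belongs to $\mF_{-1,1}(\Omega)$ and has no extension in $\mF_{-p,q}(\R^d)$.

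When $p = q > 1$, condition \eqref{eq:pq} reads $\arcoth p \leq p$. This is equivalent to $p\tanh p \geq 1$, and hence to $p \geq \kappa$.
\end{proof}

For every $1$-field on a finite subset $E$ of a convex domain $\Omega \neq \R^d$, it follows that
\begin{equation}\label{eq:sandwich}
\|P\|_{E,\Omega} \leq \Gamma^1(P;E) \leq \kappa\,\|P\|_{E,\Omega}.
\end{equation}
The proof shows that $\kappa$ cannot be lowered even for sets of two points.

The case $\mu' = 0$ quantifies the phenomenon found by \citet{drori}. For $\mu$-strongly convex functions with an $L$-Lipschitz gradient on $\Omega$, the best gradient Lipschitz constant that can be guaranteed for a convex extension is
$$
L' = \left(\tfrac14 + o(1)\right)L\log(L/\mu) \quad \text{as } L/\mu\to\infty.
$$
For $\mu = 0$, no finite constant can be guaranteed.

\subsection{Nonconvex Domains}\label{sec:nonconvex}

We next show that convex domains minimize the extension constant. Dense domains must be excluded, since $\R^d$ and $\R^d\setminus\set{0}$ have extension constant $1$. The main step concerns the exterior of a ball.

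\begin{lem}\label{lem:exterior}
Let $V = \set{x \in \R^d \mid |x| > R}$, and let $a,b$ be distinct points of $\partial V$. There is a function $F$ with $\|F\|_V \leq 1$ whose jets extend continuously to $a$ and $b$ and form a $1$-field $P$ with $\Gamma^1(P;\set{a,b}) > \kappa$.
\end{lem}

\begin{proof}
After a rotation and a rescaling, $a = -e_1 + He_2$ and $b = e_1 + He_2$, where $H \geq 0$ and $R^2 = 1 + H^2$. For $h \geq 0$ put $z := (H - h)e_2$. It suffices to find $F$ and $h$ such that
\begin{equation}\label{eq:goal}
J_aF(z) - J_bF(z) > \kappa\,(1 + h^2).
\end{equation}
We take $F$ to be a function of $x_1$ and $y := |(x_2,\ldots,x_d)|$. The eigenvalues of its Hessian are those of its Hessian in the variables $(x_1,y)$, together with $\partial_yF/y$ when $d \geq 3$.

First suppose that $H \leq 1$. Set
$$
g(y) := \int_{\min\set{y,R}}^R \min\set{s,R - s}\,ds, \qquad F := \sgn(x_1)\left(\frac{x_1^2}{2} - g(y)\right).
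$$
The term $g(y)$ vanishes near every point of $V$ with $x_1 = 0$, so $\nabla F$ is locally Lipschitz on $V$. Since $|g''| \leq 1$ and $|g'(y)| \leq y$, we have $\|F\|_V \leq 1$. Direct evaluation gives
$$
J_aF(z) - J_bF(z) = 1 + 2g(H) + 2h\,|g'(H)|.
$$
If $H \leq R/2$, then $H^2 \leq 1/3$ and $g(H) = (1 - H^2)/4 \geq 1/6$. With $h = 0$, the last display is at least $4/3$. If $H > R/2$, take $h := R - H \geq \sqrt2 - 1 > 2/5$. Then $g(H) = h^2/2$ and $|g'(H)| = h$, so the display equals $1 + 3h^2 > \frac{37}{29}(1 + h^2)$. Since $\kappa < 5/4$, both cases give \eqref{eq:goal}.

Now suppose that $H > 1$. Let $f$ be the function of Lemma \ref{lem:catenary} with
$$
[t_0,t_1] = [-1,1], \qquad h = \frac{1}{\sinh\kappa}, \qquad \eta(t) = \varepsilon\max\set{1 - t^2,0}.
$$
As $\varepsilon\to0$, the number $\nu$ in \eqref{eq:nu} tends to $\kappa/\sinh\kappa < 1$. Fix $\varepsilon \in (0,1/(2R))$ so small that the lemma applies and $\nu < 1$. For $|t| \leq 1$,
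$$
\sqrt{R^2 - t^2} - H = \frac{1 - t^2}{\sqrt{R^2 - t^2} + H} \geq \eta(t).
$$
Thus the points of $V$ with $y \geq H$ satisfy $(x_1,y - H) \in \overline U$, while those with $y \leq H$ satisfy $|x_1| > 1$. Define
$$
F := \begin{dcases}
f(x_1,y - H) - \nu\,(y - H), & y \geq H,\\
f(x_1,0) + \sgn(x_1)\,\nu\,\frac{y^2 - H^2}{2H}, & y \leq H.
\end{dcases}
$$
By the last assertion of Lemma \ref{lem:catenary}, the two formulas have the same value and gradient where $y = H$. In the first region the Hessian in $(x_1,y)$ has norm at most $1$, and $|\partial_yF| \leq \nu < y$ by \eqref{eq:nu}. In the second region $f(x_1,0)$ is locally affine, so $\nabla^2F$ has norm $\nu/H < 1$. Hence $\|F\|_V \leq 1$, and the jets of $F$ are continuous up to $a$ and $b$.

The term $\nu(y - H)$ has the same jet at $a$ and at $b$. Therefore \eqref{eq:gain} gives
$$
J_aF(z) - J_bF(z) = \int_{-1}^1\left(r + \frac{\eta\,(h + 2\varepsilon t^2)}{r}\right)dt > \int_{-1}^1 r\,dt = \kappa\,(1 + h^2).
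$$
The final equality is \eqref{eq:defect} with $p = q = u = v = \kappa$, because $\psi_\kappa(\kappa) = 0$ by \eqref{eq:maxpsi}.
\end{proof}

\begin{thm}\label{thm:nonconvex}
Let $\Omega$ be a domain that is not dense in $\R^d$. Then $\ext(\Omega) \geq \kappa$, and the inequality is strict unless $\overline\Omega$ is convex. In particular, if $\Omega$ is the interior of its closure, then $\ext(\Omega) = \kappa$ if and only if $\Omega$ is convex.
\end{thm}

\begin{proof}
If $\overline\Omega$ is convex, then $\Omega$ is dense in the convex domain $\Omega' := \operatorname{int}\overline\Omega \neq \R^d$. For a function $f$ on $\Omega'$, any extension of $f|_\Omega$ also extends $f$, by continuity. Hence $\ext(\Omega) \geq \ext(\Omega') = \kappa$.

Otherwise we use the theorem of \citet{motzkin}, which states that a nonempty closed subset of $\R^d$ is convex if every point of $\R^d$ has a unique nearest point in it. Thus some point, which we take as the origin, has two distinct nearest points $a,b \in \overline\Omega$. Then $\Omega \subset V$ with $R = |a|$. Let $F$ be given by Lemma \ref{lem:exterior}. Any $C^1$ extension of $F|_\Omega$ to $\R^d$ has the jets $P_a$ and $P_b$ at $a$ and $b$. By Theorem \ref{thm:wlg}, $\ext(\Omega) \geq \Gamma^1(P;\set{a,b}) > \kappa$.
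\end{proof}

\section{Interpolation and Regression on the Ball}\label{sec:ball}

\subsection{No Exact Finite Formula}

On $\R^d$, the minimal seminorm of a $1$-field is a maximum over pairs of points, and the value for each pair is algebraic in the data. One might hope to remove the factor $\kappa$ from \eqref{eq:sandwich} with a similar formula adapted to the ball. We show that both properties fail on every proper convex domain. \citet{fk} found an obstruction of a related kind for interpolation of values alone in $C^2(\R^2)$. Here the gradients are prescribed as well, and the obstruction is caused entirely by the boundary.

\begin{thm}\label{thm:finite}
Let $\Omega \neq \R^d$ be a convex domain and let $n \geq 2$. There are a set $E \subset \Omega$ of $n$ points and a $1$-field $P$ on $E$ such that
$$
\|P\|_{S,\Omega} < \|P\|_{E,\Omega} \quad \text{for every proper subset } S \subset E.
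$$
\end{thm}

\begin{proof}
We begin with the half-plane $\HH \subset \R^2$, and allow points on its boundary. Let $m:[1,n]\to\R$ be continuous and affine on each interval $[i,i+1]$, with positive and strictly decreasing slopes. Apply Lemma \ref{lem:fan} with $\eta = 0$ and $c := m + \sqrt{1 + m^2}$, and set
$$
f := \tfrac12|x|^2 - 2\phi_c.
$$
Then $\|f\|_\HH \leq 1$. As in \eqref{eq:reflection},
\begin{equation}\label{eq:bar}
\frac{d}{dt}\nabla f(t,0) = (I - 2\Pi_c)\,e_1 = \frac{(m,1)}{\sqrt{1 + m^2}}, \qquad 1 < t < n.
\end{equation}
Let $E$ consist of $a_1 := (1,0)$, $a_n := (n,0)$, and $a_i := (i + c(i),1)$ for $1 < i < n$. Thus $T(a_i) = i$ for every $i$. Let $P$ be the field of jets of $f$ on $E$.

\emph{Step 1: $\|P\|_{E,\HH} = 1$.} Suppose that $g$ has the same jets on $E$ and that $\|g\|_\HH < 1$. The function $\phi_c$ is affine on the segment from $a_i$ to $(i,0)$. Hence Taylor's inequality for $g$ gives
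$$
f(i,0) = P_{a_i}(i,0) + \tfrac12|a_i - (i,0)|^2 \geq g(i,0).
$$
The jets of $g - f$ vanish at $a_1$ and $a_n$. Integrating by parts twice, we obtain
$$
\int_1^n (m,1)\cdot\frac{d}{dt}\nabla(g - f)(t,0)\,dt = \sum_{1<i<n}\big(m'(i+) - m'(i-)\big)\,(g - f)(i,0) \geq 0.
$$
By \eqref{eq:bar}, the left side is at most $(\|g\|_\HH - 1)\int_1^n\sqrt{1 + m^2}\,dt < 0$. This is a contradiction.

\emph{Step 2: if $S \subset E$ and $\|P\|_{S,\HH} = 1$, then $S = E$.} The map $\|\cdot\|_{S,\HH}$ is a seminorm on the $1$-fields on $S$. By the Hahn--Banach theorem, there are linear functionals $\Lambda_1,\ldots,\Lambda_n$ on the space of affine functions, with $\Lambda_i = 0$ for $a_i \notin S$, such that
$$
\Lambda(g) := \sum_{i=1}^n\Lambda_i(J_{a_i}g) \leq \|g\|_\HH \quad \text{for all } g, \qquad \Lambda(f) = 1.
$$
Testing with affine $g$ shows that $\sum_i\Lambda_i = 0$. Write $\Lambda_{>t} := \sum_{i>t}\Lambda_i$, and let $\ell(t,c)$ denote the affine function $(x_1 - t - cx_2)/(1 + c^2)$.

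Let $\zeta$ be smooth. Since $c'$ is bounded below by a positive constant, $c + \varepsilon\zeta$ is increasing for small $\varepsilon$. By Lemma \ref{lem:fan}, the function $\frac12|x|^2 - 2\phi_{c+\varepsilon\zeta}$ then has seminorm at most $1$. Consequently,
$$
\Lambda(\phi_{c+\varepsilon\zeta}) = \sum_{i=1}^n\int_1^{T_i(\varepsilon)}\Lambda_i\big(\ell(t,c(t) + \varepsilon\zeta(t))\big)\,dt
$$
has a minimum at $\varepsilon = 0$. Here $T_1(\varepsilon) = 1$ and $T_n(\varepsilon) = n$. For $1 < i < n$, the number $T_i(\varepsilon)$ solves $T + c(T) + \varepsilon\zeta(T) = i + c(i)$. Its right derivative at zero is $\dot T_i = -\zeta(i)/(1 + c'(i\pm))$, where the side depends on the sign of $\zeta(i)$. It follows that
\begin{equation}\label{eq:variation}
\int_1^n\zeta(t)\,\Lambda_{>t}\big(\partial_c\ell(t,c(t))\big)\,dt + \sum_{1<i<n}\dot T_i\,\Lambda_i\big(\ell(i,c(i))\big) \geq 0.
\end{equation}
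Apply \eqref{eq:variation} to $\pm\zeta$, first with $\zeta$ supported between consecutive integers, and then with $\zeta$ nonzero at exactly one integer. This gives
\begin{equation}\label{eq:euler}
\Lambda_{>t}\big(\partial_c\ell(t,c(t))\big) = 0 \quad (t \in (1,n)\setminus\mathbb Z), \qquad \Lambda_i\big(\ell(i,c(i))\big) = 0 \quad (1 < i < n).
\end{equation}

Put $\alpha(t) := \Lambda_{>t}(x_1 - t)$ and $\beta(t) := \Lambda_{>t}(x_2)$. Between consecutive integers, $\beta$ is constant and $\alpha' = -\Lambda_{>t}(1)$. The first equation in \eqref{eq:euler} says that $(c^2 - 1)\beta = 2c\alpha$, that is, $\alpha = \beta m$. Therefore
$$
\Lambda_{>t}\big(\ell(t,c(t))\big) = \frac{\alpha - c\beta}{1 + c^2} = -\frac{\beta(t)}{2c(t)}.
$$
The second equation in \eqref{eq:euler} says that this function has no jumps in $(1,n)$. So $\beta$ is a single constant, and $\Lambda_{>t}(1) = -\beta m'(t)$.

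If $\beta = 0$, then every $\Lambda_{>t}$ annihilates $1$, $x_1$ and $x_2$. All the $\Lambda_i$ then vanish, which contradicts $\Lambda(f) = 1$. Hence $\beta \neq 0$. Now $\Lambda_i(1)$ is the jump at $i$ of the function $\beta m'$, extended by zero outside $[1,n]$. All of these jumps are nonzero, so $S = E$.

\emph{Step 3: passing to $\Omega$.} Use the coordinates of \eqref{eq:blowup}, and regard $E$ as a subset of the $(x_1,x_2)$-plane in $\R^d$. By Step 2 there is $\theta > 0$ such that, for each proper subset $S$, some $g_S$ with $\|g_S\|_\HH \leq 1 - 3\theta$ has the jets of $f$ on $S$.

Let $P^\delta$ be the field of jets of $f$ on $E + \delta e_2$. Choose $\rho(\delta)$, tending to infinity as $\delta\downarrow0$, so that $E + \delta e_2 \subset \Omega_\delta := \rho(\delta)\,\Omega$. The jets of $f - g_S$ on $S + \delta e_2$ tend to zero. We correct $g_S$ by adding these jets, each multiplied by a fixed smooth cutoff around the corresponding point of $S$. This shows that
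$$
\|P^\delta\|_{S + \delta e_2,\,\Omega_\delta} \leq 1 - 2\theta
$$
for all small $\delta$ and all proper $S$.

Suppose that the same bound held for $S = E$ along a sequence $\delta\downarrow0$. Choose interpolants $g_\delta$ with $\|g_\delta\|_{\Omega_\delta} \leq 1 - \theta$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally in $C^1$ to a function $g$ with $\|g\|_\HH \leq 1 - \theta$. Taylor's inequality passes to the limit and gives $|g(x) - P_{a_i}(x)| \leq \frac12|x - a_i|^2$ on $\HH$. So $g$ has the jets $P$ on $E$, and its restriction to the half-plane contradicts Step 1. Thus $P^\delta$ has the required property on $\Omega_\delta$ for small $\delta$. Rescaling completes the proof.
\end{proof}

After multiplying by a constant and adding a multiple of $|x|^2$, the theorem applies to each class $\mF_{\mu,L}(\Omega)$. So the pairwise interpolation conditions for smooth strongly convex functions of \citet*{thg} also have no exact analogue on a proper convex domain that involves boundedly many points at a time.

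\begin{thm}\label{thm:semialg}
Let $\Omega \neq \R^d$ be a convex domain. The set
$$
\Sigma := \set{(a,b,P_a,P_b) \mid a \neq b \in \Omega,\; \|P\|_{\set{a,b},\Omega} \leq 1}
$$
is not semialgebraic.
\end{thm}

\begin{proof}
For $h > 0$, let $W(h)$ be the supremum of $4(P_a(z) - P_b(z))/|a - b|^2$ over $\Sigma$ and over all $z$ with $|2z - a - b| = h|a - b|$. To bound it, rescale so that $a = -e_1$, $b = e_1$ and $|z| = h$. Since $|te_1 - z| + |te_1 + z| \leq 2\sqrt{t^2 + h^2}$, Lemma \ref{lem:segment} gives
$$
W(h) \leq \int_{-1}^1\sqrt{t^2 + h^2}\,dt = \sqrt{1 + h^2} + h^2\arsinh(1/h).
$$
Lemma \ref{lem:catenary} with $\eta = 0$, together with \eqref{eq:blowup}, shows that equality holds. If $\Sigma$ were semialgebraic, then $W$ would be semialgebraic by the Tarski--Seidenberg theorem, and so would $\arsinh$ on $(0,\infty)$. This is impossible, because $\arsinh$ tends to infinity more slowly than every positive power.
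\end{proof}

In particular, no second-order cone or semidefinite program whose coefficients depend semialgebraically on the sample points describes the constraint $\|P\|_{E,B^d} \leq M$ exactly.

\subsection{The Radius Required for Consistency}

Let $x_1,x_2,\ldots$ be drawn independently from a distribution $Q$ on the open unit ball $B^d$ with full support. We observe $y_i = f^*(x_i) + \xi_i$, where the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design, and $\sigma \geq 0$. For a fixed $M > 0$ and $E = \set{x_1,\ldots,x_n}$, the program of \citet{ghmnx} is
\begin{equation}\label{eq:program}
\min_P\;\frac1n\sum_{i=1}^n\big(y_i - P_{x_i}(x_i)\big)^2 \quad \text{subject to} \quad \Gamma^1(P;E) \leq M.
\end{equation}
Let $\widehat f_n$ be any interpolant of a minimizer with $\|\widehat f_n\|_{\R^d} \leq M$, such as the one constructed by Wells. Write $\|g\|_n^2 := n^{-1}\sum_i g(x_i)^2$.

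\begin{cor}\label{cor:regression}
Let $M^* > 0$.
\begin{enumerate}
\item[(i)] If $M \geq \kappa M^*$, then $\sup_{B^d}|\widehat f_n - f^*|\to0$ almost surely for every $f^*$ with $\|f^*\|_{B^d} \leq M^*$.
\item[(ii)] If $M < \kappa M^*$, then there is an $f^*$ with
$$
\max\Big\{\sup_{B^d}|f^*|,\; \sup_{B^d}|\nabla f^*|,\; \|f^*\|_{B^d}\Big\} \leq M^*
$$
such that $\liminf_n\|\widehat f_n - f^*\|_n > 0$ almost surely, even when $\sigma = 0$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\mathcal G$ be the class of restrictions to $B^d$ of functions with $\|F\|_{\R^d} \leq M$. By Theorem \ref{thm:wlg}, $\widehat f_n$ is a least squares estimator over $\mathcal G$. Write $\widehat f_n = A_n + k_n$, where $A_n$ is affine and $k_n$ belongs to $\mathcal K := \set{g \in \mathcal G \mid J_0g = 0}$. The class $\mathcal K$ is compact in the uniform norm.

Almost surely, the empirical distribution of the design converges weakly to $Q$. Since $Q$ has full support, for all large $n$ we then have
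\begin{equation}\label{eq:affine}
\sup_{B^d}|A_n| \leq C\big(1 + \|\widehat f_n - f^*\|_n\big),
\end{equation}
with $C$ independent of $n$. Suppose that $\|\widehat f_n - f^*\|_n\to0$ along a subsequence. By \eqref{eq:affine}, that subsequence is precompact in the uniform norm. Each of its limit points $g \in \mathcal G$ satisfies $\int(g - f^*)^2\,dQ = 0$, and so equals $f^*$. Hence $f^* \in \mathcal G$, and the subsequence converges uniformly to $f^*$.

In case (i), Theorem \ref{thm:main} gives $f^* \in \mathcal G$. Comparing empirical risks yields
$$
\|\widehat f_n - f^*\|_n^2 \leq \frac2n\sum_{i=1}^n\xi_i\,(\widehat f_n - f^*)(x_i).
$$
The strong law of large numbers holds uniformly over classes that are compact in the uniform norm. By \eqref{eq:affine}, the right side is therefore almost surely $o(1)(1 + \|\widehat f_n - f^*\|_n)$. So $\|\widehat f_n - f^*\|_n\to0$, and (i) follows.

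In case (ii), the proof of Theorem \ref{thm:main} with $p = q = M/M^*$ gives a function $f^* = M^*\rho^{-2}f(\rho\,\cdot) \notin \mathcal G$ for every large $\rho$, in coordinates centered at a point of the sphere. Since $\nabla f$ is bounded, both $f^*$ and $\nabla f^*$ are $O(1/\rho)$ on the ball. We fix a large $\rho$. Because $f^* \notin \mathcal G$, no subsequence of $\|\widehat f_n - f^*\|_n$ tends to zero.
\end{proof}

\section{Discussion}

We have determined the exact cost of replacing a Hessian bound on a convex domain by a Hessian bound on the whole space. For symmetric bounds it is the factor $\kappa$ in \eqref{eq:kappa}, whatever the shape of the domain, and nonconvex domains cost strictly more. For regression, this means that the pairwise program \eqref{eq:program} remains valid for a model posed on the ball, provided that the radius is increased by twenty percent. Theorems \ref{thm:finite} and \ref{thm:semialg} show that this loss cannot be removed by a better formula of the same kind.

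Two questions remain open. First, by \eqref{eq:sandwich}, the maximum of $\|P\|_{S,B^d}$ over subsets $S \subset E$ of at most $k$ points approximates $\|P\|_{E,B^d}$ within the factor $\kappa$ for every $k \geq 2$. Theorem \ref{thm:finite} shows that the best such factor exceeds $1$ for every $k$, but we do not know its value. Second, the extension supplied by Theorem \ref{thm:wlg} is nonlinear in $f$. We do not know the least norm of a linear extension operator, or whether it too is the same for all convex domains.

\end{document}
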